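\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bx{{\bf x}}
\def\cB{{\cal B}}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cS{{\cal S}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf Linear Representer Theorems in Reproducing Kernel Banach Spaces with the $\ell^1$ Norm: A Dimension Barrier and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

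\begin{abstract}
Sparse learning in a reproducing kernel Banach space with the $\ell^1$ norm reduces to a lasso over the kernel functions at the sampling points exactly when the kernel is admissible, that is, when all its Lebesgue constants equal one. The standard examples are univariate. We prove that a compact metric space carries a continuous admissible kernel if and only if its covering dimension is at most one. No symmetry, smoothness or translation invariance is assumed. We then show that for real positive definite kernels the reduction cannot hold even up to a constant factor. With $n$ sampling points, the worst-case factor grows faster than $\log n$ in dimension two and faster than $\sqrt n$ in dimension three or more, for every continuous kernel of this kind. Both rates are optimal. As a consequence, kernel interpolation in two or more variables always diverges for some continuous function and some dense sequence of nodes.
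\end{abstract}

\section{Introduction}

The goal of this paper is to decide on which input spaces a reproducing kernel Banach space (RKBS) with the $\ell^1$ norm can satisfy the linear representer theorem, and to measure its failure on the others. RKBSs entered machine learning with \cite{ZXZ09}. Lin, Zhang and Zhang \cite{LZZ} placed the known constructions in one framework and proved a representer theorem for those that are reflexive, strictly convex and smooth. The spaces designed for sparse learning have none of these properties. As noted in \cite{LZZ}, they need a further condition on the kernel.

These spaces are due to Song, Zhang and Hickernell \cite{SZH13}. They consist of the functions $\sum_t c_tK(t,\cdot)$ with norm $\sum_t|c_t|$. The linear representer theorem asks that a regularized learning problem have a minimizer whose centers $t$ are sampling points. It turns an infinite-dimensional problem into an ordinary lasso, and it removes the hypothesis error from learning rate estimates \cite{SZ11}. Representer theorems with free centers \cite{WXY} hold much more generally, but leave the centers to be found. With $n$ sampling points, the largest factor that can be lost by fixing the centers is the Lebesgue constant $\Lambda_n(K)$ of kernel interpolation, maximized over all sets of at most $n$ nodes. The kernel is called admissible if $\Lambda_n(K)=1$ for all $n$.

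Two admissible kernels were found in \cite{SZH13}: the Brownian bridge kernel on an interval and the exponential kernel on the line. Analogous conditions underlie the extensions to multi-task learning \cite{LSZ}, group lasso norms \cite{CZZ} and $\ell^p$ quasi-norms \cite{WSZ}. In \cite{LSZ}, the Gaussian kernel and the multivariate kernel $e^{-\|x-y\|_1}$ were shown not to be admissible. Both \cite{SZH13} and \cite{LSZ} propose a relaxed representer theorem, which is useful when the Lebesgue constants are bounded or grow slowly. For Sobolev kernels and quasi-uniform nodes, these constants are $O(\sqrt n)$ on domains \cite{DS10} and bounded on closed manifolds \cite{HNW10}, but in learning one does not choose the nodes. To our knowledge, it has remained open whether any continuous kernel on a square is admissible, or at least has bounded Lebesgue constants.

We prove three results. Here $X$ is a compact metric space, $\dim X$ is its covering dimension, and positive definite kernels are real.
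\begin{description}
\item[(i)] There is a continuous admissible kernel on $X$ if and only if $\dim X\le1$. The obstruction applies to all complex kernels, symmetric or not (Theorems \ref{nonexistence} and \ref{existence}).
\item[(ii)] Every continuous positive definite kernel on $X$ satisfies (Theorem \ref{lower})
$$
\frac{\Lambda_n(K)}{\log n}\to\infty\ \mbox{ if }\dim X\ge2,\qquad
\frac{\Lambda_n(K)}{\sqrt n}\to\infty\ \mbox{ if }\dim X\ge3.
$$
\item[(iii)] Neither $\log n$ on the square nor $\sqrt n$ on a cube of dimension at least three can be replaced by a sequence of larger order (Theorem \ref{upper}).
\end{description}
Since restricting a kernel does not increase $\Lambda_n$, the negative results apply to every subset of $\bR^d$, $d\ge2$, with an interior point.

Mairhuber's theorem \cite{Mairhuber} says that in several variables the interpolation space has to depend on the nodes. Kernels are the usual way to achieve this. Result (ii) says that positive definite kernels restore solvability for all nodes, but never uniform stability.

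Several classical ideas enter the proofs. The link between maximum principles, inverse matrices and Markov chains is treated in \cite{DMS14}. In that language, the obstruction in (i) is a topological counterpart of the fact that genuinely multidimensional L\'evy processes do not hit points \cite{Kesten}. Our admissible kernels come from resistance forms \cite{Kigami}, and the gluing of graphs is in the spirit of \cite{BE04,Laakso}. The proof of (ii) tests the kernel on thin slabs and uses the smoothing property of the Radon transform \cite{Natterer}. The proof of (iii) uses ultrametric matrices \cite{MMS94} and a variant of Kato's inequality with a weight adapted to the nodes.

Section 2 contains the definitions and a lemma on dimension. We prove (i) in Section 3, and (ii) and (iii) in Section 4. The final section draws the consequences for representer theorems and for the convergence of interpolation.

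\section{Definitions and preliminaries}

This section recalls the Lebesgue constants of a kernel and converts a lower bound on dimension into a statement about Lebesgue measure. Throughout, $X$ is a nonempty compact metric space.

\subsection{Lebesgue constants and admissible kernels}

For $K:X\times X\to\bC$ and a set $\bx=\{x_1,\dots,x_m\}$ of distinct points, put
$$
K[\bx]:=[K(x_k,x_j)]_{j,k=1}^m,\qquad K_\bx(t):=(K(t,x_j))_{j=1}^m.
$$
We call $K$ {\it nonsingular} if every $K[\bx]$ is invertible. We call it {\it positive definite} (or {\it semi-definite}) if every $K[\bx]$ is real, symmetric and positive definite (or semi-definite). In that case $\cH_K$ is its real reproducing kernel Hilbert space.

The {\it weights} of a nonsingular kernel at $t$ are $w^\bx(t):=K[\bx]^{-1}K_\bx(t)$. They play two roles. First,
\begin{equation}\label{reproduce}
g(t)=\sum_{j=1}^mw^\bx_j(t)g(x_j)\quad\mbox{for all }g\in\spn\{K(\cdot,x):x\in\bx\}.
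\end{equation}
Second, the function in $\cS^\bx:=\spn\{K(x,\cdot):x\in\bx\}$ that agrees on $\bx$ with $\sum_tc_tK(t,\cdot)$ has the coefficient vector
\begin{equation}\label{coefficients}
\sum_tc_tw^\bx(t).
\end{equation}

\begin{definition} ({\bf Lebesgue Constants and Admissible Kernels}) For a bounded nonsingular kernel $K$, set
$$
\Lambda_n(K):=\sup\{\|w^\bx(t)\|_1:\ t\in X,\ \bx\subseteq X,\ |\bx|\le n\}\in[1,+\infty],\qquad \Lambda(K):=\sup_n\Lambda_n(K).
$$
We call $K$ admissible if $\Lambda(K)=1$.
\end{definition}

The definition in \cite{SZH13} also requires that
\begin{equation}\label{independence}
c\in\ell^1(X)\mbox{ and }\sum_tc_tK(t,\cdot)=0\quad\mbox{imply}\quad c=0.
\end{equation}
This is automatic when $\Lambda(K)<\infty$. Indeed, for such a $c$ the vector (\ref{coefficients}) vanishes. Hence $\sum_{t\in\bx}|c_t|\le\Lambda(K)\sum_{t\notin\bx}|c_t|$ for every finite $\bx$, which forces $c=0$. Some regularity of $K$ must be assumed for our problem to be meaningful, since the Kronecker kernel is admissible on any set. We assume only continuity.

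\subsection{Covering dimension}

Recall that $\dim X\le k$ if every finite open cover of $X$ has a finite open refinement in which no point belongs to more than $k+1$ sets. Cubes and polyhedra have their usual dimension. We need two facts from \cite[Chapter 1]{Engelking}.
\begin{description}
\item[(D1)] A finite union of closed sets of dimension at most $k$ has dimension at most $k$.
\item[(D2)] If for each $\delta>0$ there is a continuous map from $X$ into a compact polyhedron of dimension at most $k$ whose fibers have diameter less than $\delta$, then $\dim X\le k$.
\end{description}

\begin{lemma}\label{dimension} Let $\cF$ be a family of real continuous functions that separates the points of $X$. If $\dim X\ge d\ge1$, then there are $u_1,\dots,u_d\in\cF$ such that $(u_1,\dots,u_d)(X)$ has positive Lebesgue measure in $\bR^d$.
\end{lemma}
\begin{proof} Suppose that all these images are null, and let $\delta>0$. By compactness, there are $u_1,\dots,u_m\in\cF$ and $r>0$ such that $\max_i|u_i(x)-u_i(y)|>r$ whenever $x$ and $y$ are at distance at least $\delta$. For almost every $b\in\bR^m$, no $x\in X$ satisfies $u_i(x)-b_i\in r\bZ$ for $d$ different indices $i$. Fix such a $b$. By compactness again, there is $\eta\in(0,r/2)$ such that, for each $x$, at most $d-1$ of the numbers $u_i(x)-b_i$ lie within $\eta$ of $r\bZ$.

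Let $\varphi:\bR\to\bR$ be the continuous function that equals $k$ on $[kr+\eta,(k+1)r-\eta]$ for $k\in\bZ$ and is linear in between. The point $(\varphi(u_i(x)-b_i))_{i=1}^m$ has at most $d-1$ noninteger coordinates. We have thus mapped $X$ into a bounded part of the $(d-1)$-skeleton of the unit cubical grid, with fibers of diameter less than $\delta$. By (D2), $\dim X\le d-1$, a contradiction.
\end{proof}

\section{Existence of admissible kernels}

We first show that admissibility forces the input space to have dimension at most one. We then construct an admissible kernel on every such space.

\subsection{The obstruction in dimension two}

The absolute values of the weights of an admissible kernel are transition probabilities. We estimate the lifetime of the resulting Markov chain in two ways.

\begin{theorem}\label{nonexistence} If there is a continuous admissible kernel $K:X\times X\to\bC$, then $\dim X\le1$.
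\end{theorem}
\begin{proof} By nonsingularity, the functions $|f|$ with $f\in\spn\{K(\cdot,z):z\in X\}$ separate points. Fix a finite nonempty set $Z$ and $f,g\in\spn\{K(\cdot,z):z\in Z\}$. By Lemma \ref{dimension}, it suffices to prove that $F:=(|f|,|g|)$ has a null image in $\bR^2$. Put $h:=(f,g):X\to\bC^2$ and $B:=\max_X\|h\|_2^2$.

For $y\notin Z$, let $\ell(x,y)$ be the component of $w^{Z\cup\{y\}}(x)$ that belongs to $y$. The function $\ell$ is continuous on $X\times(X\setminus Z)$. Moreover, $\ell(\cdot,y)$ lies in $\spn\{K(\cdot,z):z\in Z\cup\{y\}\}$, vanishes on $Z$ and equals $1$ at $y$. Hence $X\setminus Z$ is a countable union of compact sets $U$ such that $|\ell|\ge1/2$ on $U\times U$. We fix one of them and show that $F(U)$ is null.

Let $\varepsilon>0$, and let $Y\subseteq U$ be a maximal set such that $\|F(x)-F(y)\|_2\ge\varepsilon$ for distinct $x,y\in Y$. It is finite. For $x\in Y$, let $q(x,\cdot)$ be the weights at $x$ for the nodes $(Y\cup Z)\setminus\{x\}$. By admissibility, $p(x,y):=|q(x,y)|$ satisfies $\sum_yp(x,y)\le1$. Consider the Markov chain $(\xi_k)$ that moves from $x\in Y$ to $y$ with probability $p(x,y)$, and to an extra state $\dagger$ with the remaining probability. The states in $Z\cup\{\dagger\}$ are absorbing, and all functions are set to zero at $\dagger$. Start the chain at any point of $Y$, and let $T$ be the number of times $k\ge0$ with $\xi_k\in Y$.

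We first bound $\bE T$ from above. Write $q=p\,e$ with $|e|=1$. By (\ref{reproduce}), $h(x)=\sum_yp(x,y)e(x,y)h(y)$ for $x\in Y$. Expanding the square gives
$$
\sum_yp(x,y)\|h(y)\|_2^2-\|h(x)\|_2^2\ \ge\ \sum_yp(x,y)\|e(x,y)h(y)-h(x)\|_2^2\ \ge\ \varepsilon^2\sum_{y\in Y\setminus\{x\}}p(x,y).
$$
Thus $\bE\|h(\xi_{k+1})\|_2^2-\bE\|h(\xi_k)\|_2^2\ge\varepsilon^2\,\mathbb P(\xi_{k+1}\in Y)$. Summing over $k$, we get
\begin{equation}\label{lifetime}
\bE T\le1+B\varepsilon^{-2}.
\end{equation}
In particular, the chain is absorbed almost surely.

For the lower bound, fix $y\in Y$. By (\ref{reproduce}), $|\ell(x,y)|\le\sum_{x'}p(x,x')|\ell(x',y)|$ for $x\in Y\setminus\{y\}$. So $|\ell(\xi_k,y)|$, stopped at the first visit to $y$, is a bounded submartingale. Its limit is $1$ if $y$ is visited and $0$ otherwise. Therefore the chain started at $x\in Y$ visits $y$ with probability at least $|\ell(x,y)|\ge1/2$.

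Given $\eta\in(0,1/2)$, partition $U$ into $M$ sets such that $|\ell(x,y)|\ge1-\eta$ whenever $x$ and $y$ lie in the same set. The number $M$ does not depend on $\varepsilon$. All but at most $M$ points $y\in Y$ share their set with another point $y'\in Y$. From such a $y$, the chain visits $y'$ and then returns to $y$ with probability at least $(1-\eta)^2\ge1-2\eta$. The expected number of visits to $y$ is therefore at least $\frac12\cdot\frac1{2\eta}$. With (\ref{lifetime}), this yields
$$
|Y|\le M+4\eta(1+B\varepsilon^{-2}).
$$
By maximality of $Y$, the set $F(U)$ is covered by $|Y|$ discs of radius $\varepsilon$. Letting $\varepsilon\to0$ shows that its area is at most $4\pi\eta B$. Since $\eta$ is arbitrary, $F(U)$ is null.
\end{proof}

\subsection{Construction via finite graphs}

By a {\it graph} we mean a finite simplicial complex $\Gamma$ of dimension at most one, not necessarily connected, whose edges are identified with intervals. Let $H^1(\Gamma)$ be the space of real continuous functions on $\Gamma$ that are of Sobolev class $H^1$ on each edge. A {\it contraction} is a $1$-Lipschitz function $T:\bR\to\bR$ with $T(0)=0$.

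\begin{definition} ({\bf Graph Kernels}) A Markov norm on $H^1(\Gamma)$ is a Hilbert norm, equivalent to the usual one, such that $\|T\circ f\|\le\|f\|$ for all $f$ and all contractions $T$. A graph kernel on $X$ is a function $G(\pi(x),\pi(y))$, where $\pi:X\to\Gamma$ is continuous and $G$ is the reproducing kernel of a Markov norm on $H^1(\Gamma)$.
\end{definition}

Such a $G$ is continuous and positive definite. A graph kernel can be singular only because $\pi$ identifies points. The next lemma reduces this defect by an arbitrarily small perturbation.

\begin{lemma}\label{refine} Let $\dim X\le1$, let $K$ be a graph kernel on $X$, and let $\delta>0$. There is a graph kernel $K'$ with $\|K'-K\|_\infty<\delta$ whose map $\pi'$ has fibers of diameter less than $\delta$.
\end{lemma}
\begin{proof} Let $K$ be given by $\Gamma$, $G$ and $\pi$. Subdivide $\Gamma$ so that $G$ changes by less than $\delta/2$ when each variable moves within a closed edge. The preimages under $\pi$ of the open stars of the vertices cover $X$. Refine this cover to a finite cover by nonempty open sets of diameter less than $\delta$, with no point in three of them. Its nerve is a graph $\Sigma$. A subordinate partition of unity defines a map $\pi':X\to\Sigma$ with fibers of diameter less than $\delta$.

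Assign to each set of the new cover a vertex of $\Gamma$ whose open star contains its image under $\pi$. This defines a simplicial map $\varphi:\Sigma\to\Gamma$, and $\varphi(\pi'(x))$ lies in the smallest closed simplex containing $\pi(x)$. With $G_\varphi(z,z'):=G(\varphi(z),\varphi(z'))$, we thus have
\begin{equation}\label{nerve}
|G_\varphi(\pi'(x),\pi'(y))-K(x,y)|<\delta/2,\qquad x,y\in X.
\end{equation}

For $\alpha>0$, choose a finite set $Z\subseteq\Sigma$ that contains the vertices and is $\alpha^2$-dense in each edge. A function on the disjoint union $\Gamma\sqcup\Sigma$ is a pair $(f,g)$. Put
$$
\|(f,g)\|_\alpha^2:=\|f\|^2+\alpha\int_\Sigma|g'|^2+\frac1\alpha\sum_{z\in Z}|g(z)-f(\varphi(z))|^2.
$$
This is a Markov norm. Let $G_\alpha$ be the restriction of its kernel to $\Sigma\times\Sigma$. As $\varphi$ is simplicial, $\|(f,f\circ\varphi)\|_\alpha^2\le(1+C\alpha)\|f\|^2$ with $C$ independent of $\alpha$. By duality, $(1+C\alpha)G_\alpha-G_\varphi$ is positive semi-definite.

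On the other hand, let $\|(f,g)\|_\alpha\le1$ and $z\in\Sigma$, and choose $z'\in Z$ within $\alpha^2$ of $z$ in the same simplex. Then $|g(z)|\le|f(\varphi(z'))|+2\sqrt\alpha$, so
$$
G_\alpha(z,z)^{1/2}\le G_\varphi(z',z')^{1/2}+2\sqrt\alpha.
$$
The diagonal of the positive semi-definite kernel $(1+C\alpha)G_\alpha-G_\varphi$ therefore tends to zero uniformly as $\alpha\to0$. Hence $G_\alpha\to G_\varphi$ uniformly. By (\ref{nerve}), $K'(x,y):=G_\alpha(\pi'(x),\pi'(y))$ has the required properties for small $\alpha$.
\end{proof}

\begin{theorem}\label{existence} If $\dim X\le1$, then there is a continuous positive definite admissible kernel $K$ on $X$ such that $\spn\{K(\cdot,x):x\in X\}$ is dense in $C(X)$.
\end{theorem}
\begin{proof} Starting from the graph kernel $K_0=1$, apply Lemma \ref{refine} repeatedly to get graph kernels $K_k$ whose maps have fibers of diameter less than $1/k$. The sets $\bx$ with mutual distances at least $1/k$ have a bounded number of points, say at most $n_k$. By compactness, the eigenvalues of the corresponding matrices $K_k[\bx]$ have a lower bound $\lambda_k>0$. We may arrange that
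$$
\|K_{j+1}-K_j\|_\infty\le2^{-j-1}\min\{1,\lambda_1/n_1,\dots,\lambda_j/n_j\},\qquad j\ge1.
$$
Then $K_k$ converges uniformly to a continuous kernel $K$, and the eigenvalues of $K[\bx]$ are at least $\lambda_k/2$ for the sets above. So $K$ is positive definite.

Fix $\bx$. For large $k$, the number $y^\top K_k[\bx]^{-1}y$ is the least squared Markov norm of an interpolant of $y$. It does not increase when a contraction is applied to the entries of $y$, and this property passes to $K[\bx]^{-1}$. Recall that $\|f\|_{\cH_K}^2=\sup_\bx f(\bx)^\top K[\bx]^{-1}f(\bx)$, the supremum being finite exactly when $f\in\cH_K$. It follows that $\|T\circ f\|_{\cH_K}\le\|f\|_{\cH_K}$ for every contraction $T$.

If all $|y_j|\le1$, truncation to $[-1,1]$ therefore fixes the unique minimal norm interpolant $\sum_jy_jw^\bx_j(\cdot)$. This gives $\|w^\bx(t)\|_1\le1$. Finally, $\cH_K$ is a vector lattice of continuous functions that interpolates any data at two points. The lattice form of the Stone--Weierstrass theorem gives the denseness.
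\end{proof}

\section{Growth of Lebesgue constants}

In this section, we prove lower bounds for $\Lambda_n(K)$ that hold for all continuous positive definite kernels. We then construct kernels showing that they are optimal.

\subsection{Universal lower bounds}

The idea is the following. A function that is affine in suitable coordinates is of size $\varepsilon$ on a slab of width $\varepsilon$ around its zero set. If the Lebesgue constant is small, its interpolants on the slab have small norm in $\cH_K$. Yet they reproduce its slope across the slab. For most slabs, that slope is measured by a functional whose norm is too small for this to happen.

\begin{theorem}\label{lower} Let $K$ be a continuous positive definite kernel on $X$.
\begin{description}
\item[(i)] If $\dim X\ge2$, then $\sum_{n\ge1}\frac1{n\Lambda_n(K)}<\infty$ and $\Lambda_n(K)/\log n\to\infty$.
\item[(ii)] If $\dim X\ge3$, then $\Lambda_n(K)/\sqrt n\to\infty$.
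\end{description}
\end{theorem}
\begin{proof} Let $d\in\{2,3\}$ and $\dim X\ge d$. Write $\Lambda_n=\Lambda_n(K)$, which we may assume finite for all $n$. Put $V:=\spn_\bR\{K(x,\cdot):x\in X\}$. Unmarked norms and inner products are those of $\cH_K$.

We first choose coordinates. Since $K(x,x)>0$, (D1) gives a closed set $X_0$ with $\dim X_0\ge d$ and a function $u_0\in V$ that is positive on $X_0$. The quotients $u/u_0$, $u\in V$, separate the points of $X_0$. By Lemma \ref{dimension}, there are $u_1,\dots,u_d\in V$ such that $F:=(u_1,\dots,u_d)/u_0$ maps $X_0$ onto a compact set $A\subseteq\bR^d$ of measure $|A|>0$. A continuous surjection between compact metric spaces has a Borel right inverse \cite[Chapter I, Section 4]{Parthasarathy}. Let $s:A\to X_0$ be one for $F$, and set
$$
\Psi(z):=\frac{K(s(z),\cdot)}{u_0(s(z))}\ \mbox{ for }z\in A,\qquad \Psi(z):=0\ \mbox{ for }z\notin A.
$$
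Then $\Psi\in L^2(\bR^d;\cH_K)$ has relatively compact range. Given $\eta\in(0,1]$, partition $A$ into $M=M(\eta)$ Borel sets whose images under $\Psi$ have diameter at most $\eta$. Below, $C$ denotes constants that depend only on $K$, $X_0$ and $u_0,\dots,u_d$.

Let $0<\varepsilon\le1$, let $\theta\in\bR^d$ be a unit vector, and let $|a|\le R:=1+\max_{z\in A}|z|$. Define
$$
u:=\sum_{i=1}^d\theta_iu_i-au_0,\qquad S:=\{z\in A:|\theta\cdot z-a|\le\varepsilon\},\qquad
L(\theta,a):=\frac1\varepsilon\int_S\sgn(\theta\cdot z-a)\Psi(z)\,dz.
$$
We have $\langle u,\Psi(z)\rangle=\theta\cdot z-a$ on $A$. Hence $|u|\le C\varepsilon$ on $s(S)$, and
\begin{equation}\label{signal}
m(\theta,a):=\langle u,L(\theta,a)\rangle=\frac1\varepsilon\int_S|\theta\cdot z-a|\,dz,\qquad\int_{-R}^Rm(\theta,a)\,da=|A|\varepsilon.
\end{equation}

Next, we replace $L=L(\theta,a)$ by a finite sum. Suppose that $|S|>0$, and note that $|S|\le C\varepsilon$. The partition of $A$ and the sign of $\theta\cdot z-a$ divide $S$, up to a null set, into at most $2M$ sets $S_i$ of positive measure. Let $e_i$ be the sign on $S_i$. Draw $n_i:=\lceil n|S_i|/|S|\rceil$ points $z_{ij}$ uniformly from $S_i$, all independently, and put
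$$
L':=\frac1\varepsilon\sum_i\frac{e_i|S_i|}{n_i}\sum_{j=1}^{n_i}\Psi(z_{ij}).
$$
Then $\bE L'=L$ and
$$
\bE\|L'-L\|^2\le\frac{\eta^2}{\varepsilon^2}\sum_i\frac{|S_i|^2}{n_i}\le\frac{C\eta^2}n.
$$
The set $\bx$ of the points $s(z_{ij})$ has at most $n+2M$ elements. Let $f=\sum_jc_jK(x_j,\cdot)$ interpolate $u$ on $\bx$. The coefficients of $u$ have $\ell^1$ norm at most $C$, so (\ref{coefficients}) gives $\|c\|_1\le C\Lambda_{n+2M}$. Therefore
$$
\|f\|^2=\sum_jc_ju(x_j)\le C\varepsilon\Lambda_{n+2M}.
$$
Since $\langle u,L'\rangle=\langle f,L'\rangle$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{slab}
m(\theta,a)^2\le\bE\langle f,L'\rangle^2\le C\varepsilon\Lambda_{n+2M}\Big(\|L(\theta,a)\|^2+\frac{\eta^2}n\Big).
\end{equation}
The resulting bound on $m(\theta,a)$ is trivial when $|S|=0$. Integrate it over $\theta$ and $a\in[-R,R]$. By (\ref{signal}), the integral of $m^2$ is at least $\varepsilon^2/C$. We obtain
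\begin{equation}\label{master}
\frac1{\Lambda_{n+2M}}\le C\Big(\frac{I(\varepsilon)}\varepsilon+\frac{\eta^2}{n\varepsilon}\Big),\qquad I(\varepsilon):=\int_{|\theta|=1}\int_{\bR}\|L(\theta,a)\|^2\,da\,d\theta.
\end{equation}

To estimate $I(\varepsilon)$, let $\chi$ equal $\sgn$ on $[-1,1]$ and zero elsewhere, so that $|\hat\chi(r)|\le C\min\{|r|,|r|^{-1}\}$. The Fourier transform of $a\mapsto L(\theta,a)$ is $r\mapsto\hat\chi(-\varepsilon r)\hat\Psi(r\theta)$. Plancherel's theorem for Hilbert space valued functions and polar coordinates give
\begin{equation}\label{radon}
I(\varepsilon)\le C\int_{\bR^d}\min\{(\varepsilon|\xi|)^2,(\varepsilon|\xi|)^{-2}\}\,|\xi|^{1-d}\,\|\hat\Psi(\xi)\|^2\,d\xi.
\end{equation}

Let $d=2$. The sum $\sum_k\min\{2^{-k}|\xi|,(2^{-k}|\xi|)^{-3}\}$ is bounded in $\xi$, so $\sum_k2^kI(2^{-k})<\infty$. Take $\eta=1$, $\varepsilon=2^{-k}$ and $n=4^k$ in (\ref{master}). As $\Lambda_n$ is nondecreasing, we get $\sum_k1/\Lambda_{4^k}<\infty$. By condensation, this is the first claim of (i). The terms of this series are nonincreasing, so $k/\Lambda_{4^k}\to0$, which gives the second claim.

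Let $d=3$. Now (\ref{radon}) gives $I(\varepsilon)\le C\varepsilon^2$. Taking $\varepsilon=\eta/\sqrt n$ in (\ref{master}), we find $\Lambda_{n+2M(\eta)}\ge\sqrt n/(C\eta)$. Thus $\liminf_n\Lambda_n/\sqrt n\ge1/(C\eta)$ for every $\eta$, which proves (ii).
\end{proof}

\subsection{Kernels with a slowly varying component}

We turn to upper bounds. For the rest of this section, $X$ is a compact subset of $\bR^d$. After a similarity, we assume that $X$ has diameter at most $1$ and lies in $\{1/2\le|x|\le1\}$. We identify vectors indexed by nodes with finitely supported measures, and write $K\mu:=\sum_yK(\cdot,y)\mu(y)$. For a function $\psi$ with $\psi(0)=0$, put
$$
K_\psi(x,y):=\psi(|x|)+\psi(|y|)-\psi(|x-y|).
$$
Our building blocks, for $0<\beta<1$ and $\rho\ge0$, are the kernels $K_{\beta,\rho}:=K_{\psi_{\beta,\rho}}$ with
$$
\psi_{\beta,\rho}(r):=(r^2+\rho^2)^{\beta/2}-\rho^\beta=c_\beta\int_0^\infty(1-e^{-sr^2})e^{-s\rho^2}s^{-1-\beta/2}\,ds,\qquad c_\beta>0.
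$$
Since Gaussian kernels are positive definite, $K_{\beta,\rho}$ is positive semi-definite on $\bR^d$ and positive definite on $\bR^d\setminus\{0\}$. It is smooth if $\rho>0$, and it tends uniformly to $K_{\beta,0}$ as $\rho\to0$.

The main difficulty is that nodes may cluster at arbitrarily small scales. We shall show that a very slowly varying component of the kernel turns interpolation into ridge regression, uniformly over all configurations. For a bounded positive semi-definite kernel $G$ and $\tau>0$, define
$$
R_n(G,\tau):=\sup\big\|(I+\kappa G[\bx])^{-1}\kappa\,G_\bx(t)\big\|_1,
$$
where the supremum is over $t\in X$, sets $\bx\subseteq X$ of at most $n$ points, and diagonal matrices $\kappa$ with entries in $[0,2/\tau]$.

\begin{lemma}\label{ridge} The quantities $R_n(G,\tau)$ have the following properties.
\begin{description}
\item[(i)] $R_n(G,\tau)^2\le n\tau^{-1}\sup_tG(t,t)$.
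\item[(ii)] For fixed $n$ and $\tau$, $R_n(G,\tau)$ is continuous in $G$ for the uniform norm.
\item[(iii)] If $G$ is positive definite, then $R_n(G,\tau)\le\Lambda_n(G)$.
\end{description}
\end{lemma}
\begin{proof} The vector $v$ in the definition solves $v=\kappa(G_\bx(t)-G[\bx]v)$. Hence
$$
\sum_{\kappa_j>0}v_j^2/\kappa_j=v^\top G_\bx(t)-v^\top G[\bx]v\le G(t,t)/4,
$$
and the Cauchy--Schwarz inequality gives (i). For (ii), note that $v$ is a continuous function of $(G[\bx],G_\bx(t),\kappa)$, and so is uniformly continuous on compact sets. For (iii), apply Cramer's rule and expand both determinants by linearity in the rows. This shows that $v$ is the average of the weights $w^J(t)$, $J\subseteq\bx$, extended by zero, with coefficients proportional to $\det G[J]\prod_{j\in J}\kappa_j\ge0$.
\end{proof}

The averaging in (iii) is a classical property of least squares solutions \cite{BT90}. We also need a theorem on ultrametric matrices.

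\begin{lemma}\label{ultrametric}\cite{MMS94,NV94} Let $U$ be a symmetric matrix with nonnegative entries and positive diagonal. Suppose that $U_{ij}\ge\min\{U_{ik},U_{kj}\}$ for all $i,j,k$, and $U_{ii}>U_{ij}$ for $j\ne i$. Then $U$ is invertible, and $U^{-1}$ has nonpositive off-diagonal entries and positive row sums.
\end{lemma}

\begin{lemma}\label{tail} Let $G$ be a Lipschitz positive semi-definite kernel on $X$, and let $\tau>0$ and $n\in\bN$. The following holds for all sufficiently small $\eta>0$. If $N\in C[0,1]\cap C^1(0,1]$ satisfies
\begin{equation}\label{slow}
N(0)=0,\qquad|N(1)-\tau|\le\eta,\qquad 0<N'(r)\le\eta\,\frac{N(s)}s\quad\mbox{for }0<s\le r\le1,
\end{equation}
and $K_N$ is positive definite on $X$, then
$$
\Lambda_m(G+K_N)\le3+3R_m(G+\tau,\tau)\quad\mbox{for all }m\le n.
$$
\end{lemma}
\begin{proof} We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly in $N$ and in the nodes. By (\ref{slow}), $N(s)\ge N(1)s^\eta$. Hence $N=\tau+o(1)$ on $[\eta,1]$, and $s\le o(1)N(s)$ for $s\le\eta$.

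Let $|\bx|\le m$, $t\notin\bx$ and $Y:=\bx\cup\{t\}$. For $x,y\in Y$, let $D(x,y)$ be the least $r$ such that $x$ and $y$ are joined by a chain in $Y$ with steps of length at most $r$. Then $D$ is an ultrametric and $D(x,y)\le|x-y|\le nD(x,y)$. On $Y\times Y$, define
$$
U(x,y):=N(\eta)-N(\min\{D(x,y),\eta\}),\qquad \Delta:=K_N-\tau-U,\qquad G_1:=G+\tau,
$$
so that $G+K_N=G_1+U+\Delta$. We claim that $\|\Delta\|_\infty=o(1)$ and that, if $s:=D(x,x')\in(0,\eta)$,
\begin{equation}\label{small}
|\Delta(x,y)-\Delta(x',y)|+|G_1(x,y)-G_1(x',y)|\le o(1)N(s),\qquad y\in Y.
\end{equation}
To see this, put $E(x,y):=N(|x-y|)-N(\min\{D(x,y),\eta\})$, so that
$$
\Delta(x,y)=N(|x|)+N(|y|)-\tau-N(\eta)-E(x,y).
$$
If $D(x,y)\ge\eta$, then $E(x,y)=o(1)$. Otherwise (\ref{slow}) gives $0\le E(x,y)\le n\eta N(D(x,y))$. This proves the first claim.

For (\ref{small}), note that $|x-x'|\le ns$. The term with $G_1$ is thus $O(s)=o(1)N(s)$, and $|N(|x|)-N(|x'|)|\le n\eta N(s)$. If $D(x,y)\le s$, then also $D(x',y)\le s$, and both $E(x,y)$ and $E(x',y)$ lie in $[0,n\eta N(s)]$. If $D(x,y)>s$, then $D(x',y)=D(x,y)$, and both $|x-y|$ and $|x'-y|$ exceed $s$. In this case (\ref{slow}) gives $|E(x,y)-E(x',y)|\le n\eta N(s)$. This proves (\ref{small}).

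Lemma \ref{ultrametric} applies to $U[Y]$ and to $U[\bx]$. The entries of $w^0:=U[\bx]^{-1}U_\bx(t)$ are $-(U[Y]^{-1})_{tx}/(U[Y]^{-1})_{tt}$, so $\|w^0\|_1\le1$. Moreover,
$$
(U[\bx]^{-1}g)(x)=\kappa(x)g(x)+\sum_{x'\ne x}c(x,x')(g(x)-g(x'))
$$
with $\kappa\ge0$ and a symmetric $c\ge0$. Since $U$ is block diagonal, $c(x,x')=0$ unless $D(x,x')<\eta$. Evaluating the quadratic form of $U[\bx]^{-1}$ at $U(\cdot,x)$ and at $U(\cdot,x)-U(\cdot,x')$ gives
\begin{equation}\label{conductance}
\kappa(x)\le\frac1{N(\eta)}\le\frac2\tau,\qquad c(x,x')\le\frac1{2N(D(x,x'))}.
\end{equation}

Let $w$ be the weights of $G+K_N$ at $t$, and put $\mu:=\delta_t-w$. Apply $U[\bx]^{-1}$ to the equation $(G_1+U+\Delta)\mu=0$ on $\bx$. By (\ref{small}), (\ref{conductance}) and $\|\Delta\|_\infty=o(1)$,
$$
w=w^0+v+e,\qquad v:=\kappa\,(G_1\mu)|_\bx,\qquad\|e\|_1\le o(1)\|\mu\|_1.
$$
With $\nu:=\delta_t-w^0-e$, we have $\mu=\nu-v$ and $(I+\kappa G_1[\bx])v=\kappa\,(G_1\nu)|_\bx$. By linearity, $\|v\|_1\le R_m(G_1,\tau)\|\nu\|_1$. Hence
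$$
\|\mu\|_1\le(1+R_m(G_1,\tau))(2+o(1)\|\mu\|_1).
$$
As $R_m(G_1,\tau)$ is finite and independent of $\eta$, the last term can be absorbed.
\end{proof}

\subsection{Fractional kernels in the plane}

For small $\beta$, the function $-|x|^\beta/\beta$ is close, up to a constant, to $-\log|x|$, which obeys a maximum principle in the plane. The next lemma shows that $n$ nodes cannot detect the difference when $\beta$ is of order $1/\log n$.

\begin{lemma}\label{plane} Let $d=2$. There is an absolute constant $c_0>0$ with the following property. If $G$ is a smooth positive semi-definite kernel on $\bR^2$ and $a>0$, then on $X$
$$
\Lambda_n(G+aK_{\beta,0})\le C\log n\quad\mbox{for }n\ge2\mbox{ and }\beta=c_0/\log n,
$$
where $C$ depends only on $G$ and $a$.
\end{lemma}
\begin{proof} We take $c_0$ so small that $\beta\le1/2$. Let $w$ be the weights at $t\notin\bx$, where $|\bx|\le n$, and put $\nu:=\delta_t-w$. Fix $\chi\in C_c^\infty(\bR^2)$ with $\chi(0)=0$ and $\chi=1$ on $\{1/2\le|y|\le1\}$. Set $g:=a^{-1}\chi\,G\nu$. Kernel interpolation is an orthogonal projection, so
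$$
\|G\nu\|_{\cH_G}^2\le\sum_{x,y}\nu(x)\nu(y)(G+aK_{\beta,0})(x,y)\le G(t,t)+2a.
$$
As $G$ is smooth, this gives $\|g\|_{C^2}\le C$. Enumerate $\bx\cup\{t,0\}$ as $y_1=t,y_2,\dots,y_M$, so that $M\le n+2$. The function $h:=g+K_{\beta,0}\nu$ vanishes at $y_2,\dots,y_M$ and has the form
\begin{equation}\label{form}
h(y)=g(y)+b-\sum_{j=1}^M\mu_j|y-y_j|^\beta,\qquad\sum_{j=1}^M\mu_j=0,
\end{equation}
where $\mu=\nu-\nu(X)\delta_0$. In particular, $\mu_1=1$. We have to show that $\|\mu\|_1\le C/\beta$.

Introduce the weights
$$
S(y):=\sum_{i=1}^M|y-y_i|^{-1/2},\qquad\sigma:=S^{2\beta},\qquad\Phi_j(y):=|y-y_j|^\beta\sigma(y).
$$
Then $\Phi_j$ tends to $1$ at $y_j$, and to $M^{2\beta}\le e^{4c_0}$ at infinity. We claim that, in polar coordinates $(r,\theta)$ centered at $y_j$,
\begin{equation}\label{variation}
\int_0^{2\pi}\!\!\int_0^\infty|\partial_r\Phi_j|\,dr\,d\theta\le\pi
\end{equation}
if $c_0$ is small. Take $y_j$ as the origin, and call the other points $z_1,\dots,z_{M-1}$, in order of increasing modulus. Then $\Phi_j=(1+\sum_i\varphi_i)^{2\beta}$ with $\varphi_i(y):=(|y|/|y-z_i|)^{1/2}$. Consider a ray that is parallel to no $z_i$, and let $\theta_i$ be its angle with $z_i$. On this ray,
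$$
\varphi_i^{-4}=1-2(|z_i|/r)\cos\theta_i+(|z_i|/r)^2.
$$
Thus $\varphi_i$ can decrease only where $r\ge|z_i|$, and its total decrease is at most $|\sin\theta_i|^{-1/2}$. Where $r\ge|z_i|$, we have $\varphi_l\ge1/2$ for all $l\le i$. The total decrease of $\Phi_j$ on the ray is therefore at most
$$
2\beta\sum_{i=1}^{M-1}(i/2)^{2\beta-1}|\sin\theta_i|^{-1/2}.
$$
The total variation is $M^{2\beta}-1$ plus twice the total decrease. Its integral over $\theta$ is at most an absolute constant times $\beta M^{2\beta}\log M\le2c_0e^{4c_0}$. This proves (\ref{variation}).

We also have $\|\dv(\sigma\nabla g)\|_{L^1}\le C$. Indeed, on a fixed disc containing the support of $\chi$, the function $S/M$ is bounded below and has bounded $W^{1,1}$ norm, uniformly in the points. Since $2\beta\le1$, the function $\sigma=M^{2\beta}(S/M)^{2\beta}$ also has bounded $W^{1,1}$ norm there.

Now let $h$ be any function of the form (\ref{form}) with the same $g$. Let $T:\bR\to[-1,1]$ be smooth, Lipschitz and nondecreasing. Then
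$$
0\le\int_{\bR^2}\sigma\nabla h\cdot\nabla(T\circ h)=\int_{\bR^2}\sigma\nabla g\cdot\nabla(T\circ h)-\beta\sum_{j=1}^M\mu_j\int_0^{2\pi}\!\!\int_0^\infty\Phi_j\,\partial_r(T\circ h)\,dr\,d\theta,
$$
where the $j$th term uses polar coordinates centered at $y_j$. All these integrals converge absolutely. Indeed, $\sigma=O(r^{-\beta})$ and $\nabla h=O(r^{\beta-1})$ near each $y_j$, while $\sigma=O(r^{-\beta})$ and $\nabla h=O(r^{\beta-2})$ at infinity. Integrate by parts. On almost every ray,
$$
\int_0^\infty\Phi_j\,\partial_r(T\circ h)\,dr=M^{2\beta}T(b)-T(h(y_j))-\int_0^\infty(T\circ h)\,\partial_r\Phi_j\,dr.
$$
Using $\sum_j\mu_j=0$, (\ref{variation}) and the bound on $\dv(\sigma\nabla g)$, we arrive at
\begin{equation}\label{kato}
0\le C+2\pi\beta\sum_{j=1}^M\mu_jT(h(y_j))+\pi\beta\|\mu\|_1.
\end{equation}

Return to the original $h$ and $\mu$. Constants and the functions $K_{\beta,0}(\cdot,x)$, $x\in\bx$, interpolate any data on $\bx\cup\{0\}$. So, for $\delta>0$, a change of $b,\mu_2,\dots,\mu_M$ by $O(\delta)$ gives a function of the form (\ref{form}) with the values $-\delta\sgn\mu_j$ at $y_j$, $j\ge2$. Apply (\ref{kato}) to it with $T(\pm\delta)=\pm1$, and let $\delta\to0$. The result is
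$$
0\le C+2\pi\beta(2-\|\mu\|_1)+\pi\beta\|\mu\|_1.
$$
Hence $\|w\|_1\le\|\mu\|_1\le4+C/(\pi\beta)$.
\end{proof}

\subsection{Optimality of the lower bounds}

\begin{theorem}\label{upper} Let $X\subseteq\bR^d$ be compact, and let $\omega_n\to\infty$.
\begin{description}
\item[(i)] If $d=2$, there is a continuous positive definite kernel $K$ on $X$ with $\Lambda_n(K)\le\omega_n\log n$ for infinitely many $n$.
\item[(ii)] For every $d$, there is a continuous positive definite kernel $K$ on $X$ with $\Lambda_n(K)=O(\omega_n\sqrt n)$.
\end{description}
\end{theorem}
\begin{proof} We take
$$
K:=\sum_{j\ge1}2^{-j}K_{\beta_j,\rho_j},\qquad\mbox{where}\quad 0<\rho_j^{\beta_j}\le\beta_j\le\frac1{16},\quad\beta_{j+1}\le\frac{\beta_j}2.
$$
This kernel is continuous and positive definite on $X$, and $K(t,t)\le2$. Write $K=G_k+K_{N_k}$, where $G_k$ is the sum of the first $k$ terms and $N_k:=\sum_{j>k}2^{-j}\psi_{\beta_j,\rho_j}$. The kernel $G_k$ is smooth. For $0<r\le1$,
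$$
0<\psi_{\beta_j,\rho_j}'(r)\le\beta_jr^{\beta_j-1},\qquad
0\le r^{\beta_j}-\psi_{\beta_j,\rho_j}(r)\le\min\{r,\rho_j\}^{\beta_j}\le\tfrac14r^{\beta_{j+1}}.
$$
Summing, we obtain $N_k(r)\ge\frac12\sum_{j>k}2^{-j}r^{\beta_j}$ and $|N_k(1)-2^{-k}|\le\beta_{k+1}$. For $0<s\le r\le1$, it follows that
$$
N_k'(r)\le\beta_{k+1}\sum_{j>k}2^{-j}s^{\beta_j-1}\le2\beta_{k+1}N_k(s)/s.
$$
So $N_k$ satisfies (\ref{slow}) with $\tau=2^{-k}$ and $\eta=2\beta_{k+1}$. Suppose that $G_k$ and an integer $n_k$ have been fixed. By Lemma \ref{tail}, if $\beta_{k+1}$ is small enough, then
\begin{equation}\label{stage}
\Lambda_m(K)\le3+3R_m(G_k+2^{-k},2^{-k})\quad\mbox{for }m\le n_k,
\end{equation}
whatever the later choices. We impose this restriction on $\beta_{k+1}$ at every stage.

For (ii), choose increasing $n_k$ such that $\omega_m\ge2^{(k+1)/2}$ for $m>n_k$. If $n_{k-1}<m\le n_k$, then (\ref{stage}) and Lemma \ref{ridge}(i) give $\Lambda_m(K)\le3+3\sqrt{3\cdot2^km}\le9\omega_m\sqrt m$.

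For (i), let $C_k$ be the constant of Lemma \ref{plane} for $G=G_{k-1}+2^{-k}$ and $a=2^{-k}$. Choose $n_k>n_{k-1}$ so large that $\beta_k:=c_0/\log n_k$ meets the earlier restrictions and $6+3C_k\log n_k\le\omega_{n_k}\log n_k$. By Lemma \ref{plane} and Lemma \ref{ridge}(ii) and (iii), we can then choose $\rho_k>0$ so small that
$$
R_{n_k}(G_k+2^{-k},2^{-k})\le1+C_k\log n_k.
$$
Now (\ref{stage}) gives $\Lambda_{n_k}(K)\le\omega_{n_k}\log n_k$.
\end{proof}

The words ``infinitely many'' in (i) cannot be replaced by ``all large''. For $\omega_n=\log\log n$, that would contradict the convergence of the series in Theorem \ref{lower}(i).

\section{Consequences for machine learning in RKBSs}

We now translate the results into statements about learning schemes.

\subsection{Representer theorems}

Let $K$ be continuous and nonsingular, and suppose that (\ref{independence}) holds. The RKBS with the $\ell^1$ norm generated by $K$ is
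$$
\cB:=\Big\{\sum_tc_tK(t,\cdot):c\in\ell^1(X)\Big\},\qquad\Big\|\sum_tc_tK(t,\cdot)\Big\|_\cB:=\|c\|_1.
$$
A regularization network minimizes $\cE(f):=L(f(\bx))+\lambda\|f\|_\cB$, where $L\ge0$ is a continuous loss and $\lambda>0$. Consider the inequality
\begin{equation}\label{relaxed}
\min_{f\in\cS^\bx}\cE(f)\le C\inf_{f\in\cB}\cE(f).
\end{equation}
The {\it linear representer theorem} is the validity of (\ref{relaxed}) with $C=1$ for all $\bx$, $L$ and $\lambda$. We speak of the {\it relaxed linear representer theorem} if a single finite $C$ works. The next lemma is essentially contained in \cite{SZH13}.

\begin{lemma}\label{factor} The least $C$ such that (\ref{relaxed}) holds for all problems with at most $n$ sampling points is $\Lambda_n(K)$. The same is true if only the square loss is allowed.
\end{lemma}
\begin{proof} Replacing $f$ by its interpolant in $\cS^\bx$ preserves the loss. By (\ref{coefficients}), it multiplies the norm by at most $\Lambda_n(K)$. Conversely, take the square loss with the outputs $K(t,x_j)$. The infimum over $\cB$ is at most $\lambda$. As $\lambda\to0$, the coefficients of a minimizer over $\cS^\bx$ tend to $w^\bx(t)$. Hence $C\ge\|w^\bx(t)\|_1$.
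\end{proof}

\begin{theorem} (Representer theorem) For a nonempty compact metric space $X$, the following are equivalent.
\begin{description}
\item[(a)] $\dim X\le1$.
\item[(b)] Some continuous nonsingular kernel on $X$ generates an RKBS with the $\ell^1$ norm that satisfies the linear representer theorem.
\item[(c)] Some continuous positive definite kernel on $X$ generates an RKBS with the $\ell^1$ norm that satisfies the relaxed linear representer theorem.
\item[(d)] For some continuous nonsingular kernel $K$, every minimal norm interpolation problem in $C(X)$ with finitely many nodes $\bx$ has a solution in $\spn\{K(\cdot,x):x\in\bx\}$.
\end{description}
\end{theorem}
\begin{proof} By Lemma \ref{factor}, (b) and (c) ask for kernels with $\Lambda(K)=1$ and $\Lambda(K)<\infty$, respectively. The least norm in $C(X)$ of an interpolant of $y$ is $\|y\|_\infty$. So, by (\ref{reproduce}), (d) also asks for $\Lambda(K)=1$. The claim follows from Theorems \ref{nonexistence}, \ref{existence} and \ref{lower}.
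\end{proof}

By the denseness in Theorem \ref{existence}, the kernel constructed there makes $\cB$ and $C(X)$ a pair of RKBSs in the sense of \cite{LZZ}. Thus $C([0,1]^d)$ has a continuous nonsingular reproducing kernel with a linear representer theorem exactly when $d=1$.

One case is not settled here. For kernels that are not real and positive definite, we have excluded $\Lambda(K)=1$ in dimension two and higher, but not $1<\Lambda(K)<\infty$.

\subsection{Divergence of kernel interpolation}

Kernel interpolation is also the kriging predictor of a Gaussian process. Vazquez and Bect \cite{VB10} studied whether it is pointwise consistent for all continuous functions, and related this to the boundedness of the weights. In several variables, no continuous positive definite kernel has this property for every dense design.

\begin{corollary} Let $K$ be a continuous positive definite kernel on $[0,1]^d$, $d\ge2$. There are a dense sequence $(x_n)$ of distinct points, a point $t$ and a continuous function $f$ such that the kernel interpolants of $f$ at $x_1,\dots,x_n$ are unbounded at $t$ as $n\to\infty$.
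\end{corollary}
\begin{proof} Suppose that we have a finite set $Z_k$ and a closed cube $Q_k$ disjoint from it. The Schur complement
$$
K(x,y)-K_{Z_k}(x)^\top K[Z_k]^{-1}K_{Z_k}(y)
$$
is a continuous positive definite kernel on $Q_k$. Its weights for $\bx\subseteq Q_k$ are the components on $\bx$ of the weights of $K$ for $Z_k\cup\bx$. By Theorem \ref{lower} and continuity, there is $\bx\subseteq Q_k$ such that $\|w^{Z_k\cup\bx}(\cdot)\|_1>k$ on a nonempty open subset of $Q_k$. Let $Z_{k+1}$ consist of $Z_k\cup\bx$ and a finite $1/k$-net of $[0,1]^d$. Choose a closed cube $Q_{k+1}$ in that open subset which avoids $Z_{k+1}$.

Enumerate the nodes in their order of appearance, and let $t\in\bigcap_kQ_k$. The functionals that send $f$ to the values at $t$ of its interpolants have unbounded norms on $C([0,1]^d)$. The uniform boundedness principle provides $f$.
\end{proof}

\end{document}
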